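\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[round,authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cN}{\mathcal N}
\newcommand{\cL}{\mathcal L}
\newcommand{\mar}{\operatorname{mar}}
\newcommand{\Acc}{\operatorname{Acc}}
\newcommand{\row}{\mathrm{row}}
\newcommand{\spc}{\mathrm{sp}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\su}{\mathrm{sum}}
\newcommand{\eps}{\varepsilon}

\title{From Geometry to Sample Complexity:\\ Sharp Thresholds for Row Normalization, Adam, and Muon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
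We determine how much training data the choice of optimizer costs in an isotropic Gaussian mixture with many classes. Row-normalized gradient descent, exact-SVD Muon, and full-batch Adam each have an explicit sample-size threshold at which population accuracy jumps from zero to one. The threshold of row normalization is the information-theoretic limit, and the other two are strictly larger. In between, all three fit the training set, but only row normalization has nonvanishing accuracy. These results follow from a projection principle for a large class of matrix norms and for general well-conditioned covariances: every maximum-margin classifier has asymptotically the same true-class and best-competitor test scores as a Euclidean projection of the rescaled class means onto the unit ball. We also analyze random-reshuffling Adam itself over an infinite training horizon. With any fixed number $m$ of batches per epoch and $\beta_2$ close to one, it fails at sample sizes where row normalization succeeds. When the dimension far exceeds the total sample size, we find its exact threshold, which is larger than the optimal one by a factor $1+(3/2+o(1))m^{-2}$.
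\end{abstract}

\section{Introduction}

Optimizers that normalize each row of a gradient matrix have become practical alternatives to Adam \citep{kingma} and Muon \citep{jordan} in language-model training \citep{glentis}. On separable data, these three families maximize the classification margin in three different norms \citep{zhang,fan,ksy}. They can therefore agree on every training example and disagree on new ones.

\citet{ksy} turned this difference into a comparison of population accuracies. For Gaussian classes with bounded noise, they proved that row normalization has smaller error than Muon, full-batch Adam, and a deterministic proxy for mini-batch Adam. In their regime, however, the errors of all three full-batch families are exponentially small in the dimension. The result does not say whether the choice matters on a difficult task, or whether a fourth method could do better. We ask: \emph{how many samples does each optimizer need in order to learn, and does any of them reach the information-theoretic limit?}

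Answering this requires a different analysis. With bounded noise, each class acts on the margin problem like a single point. At the learning threshold, the noise in a training example is much longer than its class mean, and it changes the selected classifier at first order. The number of examples is then of the same order as the storage capacity of the model. Existing precise asymptotics for Gaussian mixtures keep the number of classes fixed and do not apply.

We solve the margin problem in this regime. Its random constraints reduce to one Euclidean penalty, and the solution is a projection. For Adam the projection clips the entries of the empirical class-mean matrix, and for Muon it clips the singular values. For row normalization it only rescales the rows, which loses no information.

\subsection{Our Contributions}

\begin{itemize}[leftmargin=*]
\item \textbf{Sharp thresholds and optimality.} We compute the sample-size threshold of each geometry at every signal strength (Theorem~\ref{thm:main}). No learning rule, linear or not, improves on the threshold of row normalization. On an open set of parameters, its accuracy tends to one while those of Adam and Muon tend to zero.
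\item \textbf{A projection principle.} We determine the maximum margin, and the decisive test scores of all near-maximizers, for a general class of norms (Theorem~\ref{thm:proj}). The result allows noisy anisotropic training data (Corollary~\ref{cor:aniso}) and does not assume that the iterates converge in direction.
\item \textbf{Mini-batch Adam without a proxy.} The separation between accuracy one and accuracy zero holds for the actual iterates of random-reshuffling Adam (Theorem~\ref{thm:rr}). In an overparameterized regime we find the exact threshold as a function of the number of batches (Theorem~\ref{thm:batch}). There, Adam's disadvantage disappears as the number of batches grows.
\end{itemize}

\subsection{Related Work}

\paragraph{Optimizer geometry and generalization.}
The closest work is \citet{ksy}, whose data model and optimizers we adopt. Their sign and polar-factor classifiers are the high-signal limits of our clipped ones. The underlying margin theory goes back to \citet{soudry} and \citet{gunasekar}. \citet{wilson} constructed a binary problem on which adaptive methods fail and gradient descent succeeds.

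\paragraph{High-dimensional classification.}
Exact test errors are known for convex classifiers with a fixed number of classes \citep{montanari,mignacco,salehi,loureiro}. With a growing number of classes, \citet{wu} proved a zero--one law for Euclidean minimum-norm interpolation in a spiked model, where the classifier has a closed form. \citet{abramovich} gave separation conditions for classifying many Gaussian classes. For linear associative memories, \citet{barnfield} proved a sharp storage threshold, also predicted by \citet{giorlandino}. That result concerns fitting the training set. Our lower bound on the margin adapts the sparse repair idea of \citet{barnfield}.

\paragraph{Mini-batch Adam.}
\citet{balles} described Adam as a sign direction damped by gradient variance. \citet{baek} introduced a proxy for incremental Adam and characterized its limit assuming directional convergence. They also found structured data on which incremental Adam is Euclidean. \citet{ksy} extended the proxy to random reshuffling and justified it over one epoch. We build on their formula and freezing argument to control the whole trajectory of the actual algorithm.

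\section{Preliminaries}

\paragraph{Notation.}
A matrix $W\in\R^{k\times d}$ has rows $w_i^\top$. We write $\|W\|_\row:=\max_i\|w_i\|_2$, and $\|W\|_{\max}$ and $\|W\|_\su$ for the entrywise $\ell_\infty$ and $\ell_1$ norms. Put
\[
\langle A,B\rangle_k:=k^{-1}\operatorname{tr}(A^\top B),\qquad |A|:=\langle A,A\rangle_k^{1/2},\qquad L:=2\log k .
\]
The symbols $\odot$ and $\oslash$ denote entrywise operations, and $G$ is a standard normal variable. ``With high probability'' means with probability tending to one as $d\to\infty$.

\paragraph{Data model.}
Training and test examples have the same class-conditional law.

\begin{assumption}[Many-class Gaussian mixture]\label{ass:model}
There are $k$ classes, with $\log k\asymp\log d$, and $n$ training examples per class:
\[
x_{i,s}=\mu_i+z_{i,s},\qquad \mu_i\sim\cN(0,\lambda I_d/d),\qquad z_{i,s}\sim\cN(0,I_d/L).
\]
A test example is $x=\mu_Y+z$, with $Y$ uniform on $[k]$ and $z\sim\cN(0,I_d/L)$. The means, the noise vectors and $Y$ are independent.
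\end{assumption}

Set $N:=kn$, $\delta:=nL/d$ and $\rho^2:=\lambda+1/\delta$. Let $M_\mu$ have rows $\mu_i^\top$, and let $\bar X$ have as rows the empirical class means $\bar x_i\sim\cN(0,\rho^2I_d/d)$. After rescaling, this is the model of \citet{ksy} with their noise variances $r^2=r_{\rm te}^2$ equal to $d/(\lambda L)$ rather than bounded.

\begin{assumption}[Critical scaling]\label{ass:crit}
The signal strength $\lambda>0$ is fixed, and $\delta$ converges to a limit in $(0,\infty)$, also written $\delta$. In statements about the spectral norm, $k/d\to\alpha\in(0,\infty)$.
\end{assumption}

\paragraph{Classifier, loss and accuracy.}
We train $W$ on the average cross-entropy $\cL(W)$ of the scores $Wx_{i,s}$. Define
\[
\mar(W):=\min_{i,\,s,\,j\ne i}(w_i-w_j)^\top x_{i,s},\qquad \gamma_\psi:=\max_{\psi(W)\le1}\mar(W).
\]
Let $\Acc(W)$ be the probability, over the test example, that $w_Y^\top x>\max_{j\ne Y}w_j^\top x$. An optimizer with iterates $W_t$ \emph{learns} if $\lim_d\liminf_t\E\Acc(W_t)=1$, and \emph{fails} if $\lim_d\limsup_t\E\Acc(W_t)=0$.

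\paragraph{Optimizers.}
All methods start from zero and use $W_{t+1}=W_t-\eta_t\Delta_t$, where $\eta_t=\eta_0(t+1)^{-a}$ and $a\in(0,1]$. The three geometries are
\[
\psi_\row:=\|\cdot\|_\row,\qquad \psi_\spc:=\|\cdot\|_\op,\qquad \psi_{\max}:=\sqrt d\,\|\cdot\|_{\max}.
\]
Let $G_t:=\nabla\cL(W_t)$ and $M_{t+1}=\beta M_t+(1-\beta)G_t$ with $\beta\in[0,1)$. RowGD(M) obtains $\Delta_t$ by normalizing the rows of $M_{t+1}$. SpecGD and exact-SVD Muon use its polar factor, and SignGD and Signum use its entrywise sign. Their geometries are $\row$, $\spc$ and $\max$, respectively. Adam, whose geometry is $\max$, uses $0<\beta_1\le\beta_2<1$ and
\[
M_{t+1}=\beta_1M_t+(1-\beta_1)G_t,\quad V_{t+1}=\beta_2V_t+(1-\beta_2)G_t^{\odot2},\quad \Delta_t=M_{t+1}\oslash V_{t+1}^{\odot1/2}.
\]
Under random reshuffling (RR), each epoch draws an independent uniform ordered partition of the data into $m$ batches of size $b=N/m$, and $G_t$ is the average gradient on the current batch $B_t$.

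\begin{fact}[{\citealp{fan}; \citealp[Theorems B.6 and B.7]{ksy}}]\label{fact}
On a fixed separable dataset, each full-batch method of geometry $g$ satisfies $\mar(W_t)/\psi_g(W_t)\to\gamma_{\psi_g}$. For Adam this requires all entries of $\nabla\cL(0)$ to be nonzero, which holds almost surely in our model.
\end{fact}

\section{Main Results}

\subsection{Sharp Thresholds in the Deterministic Setting}

Each geometry is summarized by a random variable $\Lambda_g\ge0$ with $\E\Lambda_g^2=1$. Let $\Lambda_\row:=1$ and $\Lambda_{\max}:=|G|$, and let $\Lambda_\spc^2$ follow the mean-one Marchenko--Pastur law with ratio $\min(\alpha,1/\alpha)$. For $\lambda>1$, define $c_g>0$ and $\delta_g$ by
\begin{equation}\label{eq:threshold}
\E[\Lambda_g\min(\Lambda_g,c_g)]=\frac1\lambda,\qquad
\delta_g:=\left(\frac1{\E[\min(\Lambda_g,c_g)^2]}-\lambda\right)^{-1}.
\end{equation}

\begin{theorem}[Sample complexity of each geometry]\label{thm:main}
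Suppose Assumptions~\ref{ass:model} and~\ref{ass:crit} hold.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item If $\lambda\le1$, or if $\lambda>1$ and $\delta<1/(\lambda(\lambda-1))$, the expected accuracy of every learning rule tends to zero.
\item If $\lambda>1$, every full-batch method of geometry $g$ learns when $\delta>\delta_g$ and fails when $\delta<\delta_g$.
\item For every $\lambda>1$ the three thresholds are finite, and
\[
\delta_\row=\frac1{\lambda(\lambda-1)}<\min\{\delta_\spc,\delta_{\max}\}.
\]
As $\lambda\to\infty$, $\delta_g/\delta_\row\to(\E\Lambda_g)^{-2}$.
\end{enumerate}
\end{theorem}

For example, take $k=d$ and $\lambda=2$. In units of $d/(2\log k)$ examples per class, row normalization needs $0.5$, Muon about $0.65$, and Adam about $0.74$. At $\delta=0.6$ all three reach zero training error, and their limiting accuracies are $1$, $0$ and $0$. At high signal strength, Adam needs $\pi/2$ times the optimal sample size, and Muon with $k=d$ needs $9\pi^2/64$ times that size.

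The theorem rests on a description of maximum-margin classifiers in general norms. Call a sequence of norms $\psi$ on $\R^{k\times d}$ \emph{admissible} if
\begin{enumerate}[label=(N\arabic*),leftmargin=3em,nosep]
\item $\psi$ is invariant under permutations and sign changes of the rows;
\item $\|W\|_\row\le\psi(W)$ for all $W$;
\item $\E\,\psi(\mathbf G/\sqrt d)\le d^{o(1)}$ for a standard Gaussian matrix $\mathbf G$.
\end{enumerate}
The three norms above are admissible, as is the maximum of any two admissible norms. Let $\Pi_\psi$ be Euclidean projection onto the unit ball of $\psi$, and set
\begin{equation}\label{eq:reduced}
J^*:=\max_{\psi(W)\le1}\bigl\{\langle W,\bar X\rangle_k-|W|\bigr\}.
\end{equation}

\begin{theorem}[Projection principle]\label{thm:proj}
Suppose Assumptions~\ref{ass:model} and~\ref{ass:crit} hold, $\psi$ is admissible, and $J^*\ge c_0$ with high probability for a constant $c_0>0$. On this event \eqref{eq:reduced} has a unique maximizer $W^*$, the nonzero solution of
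\[
W^*=\Pi_\psi\bigl(|W^*|\,\bar X\bigr).
\]
Moreover, $\gamma_\psi=J^*+o_\Prob(1)$. For any $\eps_d\to0$, every $W$ with $\psi(W)\le1$ and $\mar(W)\ge\gamma_\psi-\eps_d$ has test scores
\[
w_Y^\top x=\langle W^*,M_\mu\rangle_k+o_\Prob(1),\qquad \max_{j\ne Y}w_j^\top x=|W^*|+o_\Prob(1).
\]
This is uniform: for each $\eps>0$, the supremum over such $W$ of the test probability that either error exceeds $\eps$ tends to zero in probability.
\end{theorem}

\paragraph{Proof idea.}
For nearly orthogonal rows of equal length, the best wrong class scores about $|W|$, which explains the penalty in \eqref{eq:reduced}. The difficulty is that $W$ has about $N\log k$ parameters and could adapt to the training noise. We show that a set of about $k/L^2$ rows already attains the expected largest score, and that so few rows cannot overfit. This bounds the margin of every classifier. A small correction of $W^*$ attains the bound. Finally, a sharp lower bound on Gaussian maxima shows that any departure from $W^*$ that changes the two test scores would cost margin.

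\paragraph{Underlying mechanism.}
The projection clips the row lengths, singular values or entries of $\bar X$. After normalization these magnitudes have law $\Lambda_g$, and the clipping level $c$ solves $\E[\min(\Lambda_g,c)^2]=\rho^{-2}$. The ratio of the true score to the best wrong score is $\lambda\,\E[\Lambda_g\min(\Lambda_g,c)]$. By Cauchy--Schwarz it is at most the Bayes value $\lambda/\rho$, with equality only when clipping is a rescaling. With many classes both scores concentrate, so a constant loss in this ratio can remove all accuracy.

\subsection{Thresholds under Stochastic Training}

Theorem~\ref{thm:proj} covers near-maximizers. Under random reshuffling, the three normalized momentum methods lose at most $2(1-\beta)m^3\max\|x_{i,s}\|_2$ in limiting normalized margin, provided this is below $\gamma_\psi$ (\citealp[Corollary B.12]{ksy}; see also \citealp{li}). Theorem~\ref{thm:main} therefore holds for them when $(1-\beta)m^3\sqrt d\to0$. RR-Adam need not maximize the margin in a fixed norm and requires its own argument.

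\begin{theorem}[RR-Adam misses the optimal threshold]\label{thm:rr}
Suppose Assumptions~\ref{ass:model} and~\ref{ass:crit} hold, and fix $\lambda>1$ and $m\ge2$. There are constants $\delta_m>\delta_\row$ and $\beta_*<1$, independent of $d$, such that RR-Adam fails whenever $\delta<\delta_m$ and $\beta_2\ge\beta_*$.
\end{theorem}

When the dimension is much larger than the total sample size, we can compute the gap. Define
\[
\phi_m(y):=\frac{y}{\sqrt{y^2+m-1}},\qquad \mathsf e_m:=\frac{(\E[G\phi_m(G)])^2}{\E[\phi_m(G)^2]}<1 .
\]

\begin{theorem}[Exact dependence on the number of batches]\label{thm:batch}
Suppose Assumption~\ref{ass:model} holds with $n\to\infty$, $N=o(d)$ and $\lambda^2\delta\to\zeta\in(0,\infty)$.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item If $\zeta<1$, the expected accuracy of every learning rule tends to zero. If $\zeta>1$, RowGD(M) learns.
\item Fix $m\ge2$ and let $\beta_2\to1$ with $d$, at any rate. RR-Adam learns if $\zeta>1/\mathsf e_m$ and fails if $\zeta<1/\mathsf e_m$.
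\end{enumerate}
As $m\to\infty$, $1/\mathsf e_m=1+(3/2+o(1))m^{-2}$.
\end{theorem}

At $m=1$ the formula gives $1/\mathsf e_1=\pi/2$, the high-signal constant in Theorem~\ref{thm:main}. Two batches already reduce it to $1/\mathsf e_2\approx1.08$. The proof shows that each row of the classifier is asymptotically proportional to $\phi_m$, applied entrywise to the standardized empirical class mean. Batch noise adds a nearly constant term to Adam's second moment, which softens the sign map into an almost linear one.

\section{Extension to Anisotropic Gaussian Models}

Admissibility is preserved, up to scaling, by well-conditioned changes of feature coordinates. The projection principle therefore needs neither clean training data nor randomly oriented covariances.

\begin{corollary}[General covariances]\label{cor:aniso}
In Assumption~\ref{ass:model}, let $\mu_i\sim\cN(0,\Gamma/d)$ and let training and test noise be $\cN(0,\Sigma/L)$, where $\|\Gamma\|_\op$, $\|\Sigma\|_\op$ and $\|\Sigma^{-1}\|_\op$ are bounded. Let $W^*$ attain
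\[
J^*:=\max_{\psi(W)\le1}\bigl\{\langle W,\bar X\rangle_k-|W\Sigma^{1/2}|\bigr\}.
\]
Under the remaining hypotheses of Theorem~\ref{thm:proj}, its margin and test-score conclusions hold with $|W^*|$ replaced by $|W^*\Sigma^{1/2}|$.
\end{corollary}

For the row norm, the optimality conditions give $w_i^*\propto(\Sigma+\nu_iI_d)^{-1}\bar x_i$ with $\nu_i\ge0$. On noisy data, row normalization thus scores like ridge-regularized linear discriminant analysis. We do not claim that it is optimal outside the isotropic model.

\section{Conclusion}

\paragraph{Implications.}
In a many-class Gaussian mixture, optimizer geometry can decide whether a linear classifier learns at all. Under isotropy, row normalization attains the best possible sample complexity. Muon and Adam pay explicit constant factors, and Adam's factor depends strongly on the batch size.

\paragraph{Limitations and outlook.}
The results concern balanced classes, a linear model, the long-time limit, and Adam without a stability constant. Our error terms decay only logarithmically in $k$, so the transitions may be gradual at practical sizes. Condition (N2) excludes the normalized Frobenius norm, and hence ordinary gradient descent. The exact threshold of RR-Adam under Assumption~\ref{ass:crit} remains open.

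\appendix
\section*{Overview of the Appendix}

Appendix~\ref{app:A} relates Gaussian maxima to accuracy and proves the information-theoretic bound. Appendix~\ref{app:B} proves the projection principle and the full-batch thresholds. Appendix~\ref{app:C} treats RR-Adam.

Positive constants $c,C$ do not depend on $d$ and may change between lines. Estimates involving the data hold on events of high probability, with $o(1)$ terms that are uniform over indices and classifiers. Since $k$ and $N$ are polynomial in $d$, $\log(kNd)=O(L)$. We use Gaussian concentration, the Poincar\'e, Hoeffding and Bernstein inequalities, and symmetrization and contraction in their standard forms \citep{blm}.

\section{Gaussian Maxima and Accuracy Criteria}\label{app:A}

For $z\sim\cN(0,I_d/L)$ and nonempty $I\subset[k]$, put
\[
\omega_I(W):=\E\max_{j\in I}w_j^\top z,\qquad \omega:=\omega_{[k]}.
\]
Then $0\le\omega_I(W)\le\omega(W)\le\|W\|_\row$. The centered maximum is sub-Gaussian with variance proxy $\|W\|_\row^2/L$, so it is $o_\Prob(1)$ when the rows are bounded. Call a family of unit vectors \emph{incoherent} if its pairwise inner products are at most $1/L$ in absolute value.

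We use the following counting fact twice. If $w$ and the vectors $p_i$ have bounded length and $\max_{i\ne j}|p_i^\top p_j|=o(1)$, then
\begin{equation}\label{eq:bessel}
\#\{i:|w^\top p_i|>\eps\}=O_\eps(1).
\end{equation}
Indeed, summing $K$ such vectors with suitable signs gives $K^2\eps^2\le CK+o(K^2)$.

\begin{lemma}[Sharp lower bound on a Gaussian maximum]\label{lem:minor}
Fix $\eps>0$. Uniformly over $\|W\|_\row\le1$, sets $I$ with $|I|\ge\eps k$, and incoherent $(u_j)_{j\in I}$,
\[
\omega_I(W)\ge\frac1{|I|}\sum_{j\in I}w_j^\top u_j-o(1).
\]
\end{lemma}

\begin{proof}
Write $z=g/\sqrt L$ and fix $\eta\in(0,1)$. Set $t:=(1-\eta)\sqrt L$, $p:=\Prob(G\ge t)\asymp t^{-1}e^{-t^2/2}$, and $\chi_j:=\mathbf 1\{u_j^\top g\ge t\}$. Then $|I|p\to\infty$. For $i\ne j$,
\[
\E\chi_i\chi_j\le\Prob\bigl((u_i+u_j)^\top g\ge2t\bigr)\le Ct^{-1}e^{-t^2/(1+1/L)}\le Ctp^2 .
\]
Hence $Z:=\sum_j\chi_j/(|I|p)$ has mean one and variance $O(\sqrt L)$. The maximum $F:=\max_{j\in I}w_j^\top z$ has variance at most $1/L$, so $|\E ZF-\E F|=O(L^{-1/4})$. With $\varphi$ the normal density,
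\[
\E ZF\ge\frac1{|I|p}\sum_j\E[\chi_jw_j^\top z]=\frac{\varphi(t)}{p\sqrt L}\cdot\frac1{|I|}\sum_jw_j^\top u_j .
\]
The first factor tends to $1-\eta$ and the second lies in $[-1,1]$. Let $\eta\downarrow0$.
\end{proof}

Let $\hat\mu_i:=(\lambda/\rho^2)\bar x_i$ be the posterior mean of $\mu_i$. Given the training set and $Y=i$, the test example has law
\[
P_i:=\cN(\hat\mu_i,s^2I_d),\qquad 1/L\le s^2\le1/L+\lambda/d .
\]
In the regimes of Theorems~\ref{thm:main} and~\ref{thm:batch}, $s^2L\to1$ and $\lambda/\rho$ is bounded. With high probability, $\hat\mu_i^\top\hat\mu_j=(\lambda/\rho)^2\mathbf 1_{i=j}+o(1)$ for all $i,j$.

Write $\overline\Acc(W)$ for accuracy under the laws $P_i$. If $W$ is computed from the training set and independent randomness, then $\E\Acc(W)=\E\overline\Acc(W)$. By Fatou's lemma, to prove that a method learns or fails it suffices to control either accuracy for all large $t$ on an event of high probability.

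\begin{lemma}[Two failure criteria]\label{lem:fail}
In these two regimes, the following hold.
\begin{enumerate}[label=(\roman*),leftmargin=2em,nosep]
\item If $\limsup\lambda/\rho<1$, every learning rule has expected accuracy $o(1)$.
\item Fix $\eps,C>0$. Suppose $\|W\|_\row\le C$ and some incoherent family satisfies $w_i^\top u_i\ge w_i^\top\hat\mu_i+\eps$ for all $i$. Then $\overline\Acc(W)=o(1)$, uniformly over such $W$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) This is the classical strong converse for a Gaussian channel. Let $P_0:=\cN(0,s^2I_d)$. For disjoint decision regions $D_i$,
\[
\frac1k\sum_iP_i(D_i)\le k^{-\eta}+\max_iP_i\Bigl(\log\frac{dP_i}{dP_0}>(1-\eta)\log k\Bigr).
\]
For small $\eta>0$, the log-likelihood ratio under $P_i$ is normal with mean $\|\hat\mu_i\|_2^2/(2s^2)\le(1-2\eta)\log k$. Its variance is twice its mean, so both terms vanish.

(ii) Fix $\eta>0$, and let $I$ consist of the $\lceil\eta k\rceil$ indices with the largest $w_j^\top u_j$. By \eqref{eq:bessel}, for all but $O(1)$ classes $i$, the set $I_i:=\{j\in I:|w_j^\top\hat\mu_i|\le\eps/2\}$ contains at least half of $I$. For such a class $i\notin I$, Lemma~\ref{lem:minor} bounds the best wrong score below by
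\[
\omega_{I_i}(W)-\eps/2-o_\Prob(1)\ge w_i^\top u_i-\eps/2-o_\Prob(1).
\]
The true score is $w_i^\top\hat\mu_i+o_\Prob(1)$, which is smaller. Thus $\overline\Acc(W)\le\eta+o(1)$.
\end{proof}

\section{Proofs for Deterministic Optimizers}\label{app:B}

In the first two subsections we allow $\mu_i\sim\cN(0,\Gamma/d)$ with $\|\Gamma\|_\op\le C$. We assume the other hypotheses of Theorem~\ref{thm:proj} and work on the event $J^*\ge c_0$.

\subsection{The Reduced Problem and the Maximum Margin}

The objective in \eqref{eq:reduced} is concave and positively homogeneous. Two maximizers must be positively proportional, by strictness in the Euclidean triangle inequality. Since $J^*>0$, they are equal. Put
\[
\sigma:=|W^*|\in[c,1],\qquad U:=W^*/\sigma,
\]
where the lower bound follows from $J^*\le\sigma|\bar X|$. The necessary and sufficient optimality condition is
\begin{equation}\label{eq:kkt}
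\langle W,\bar X-U\rangle_k\le\langle W^*,\bar X-U\rangle_k=J^*\qquad\text{whenever }\psi(W)\le1 .
\end{equation}
This is the variational characterization of $W^*=\Pi_\psi(\sigma\bar X)$.

\begin{lemma}[Homogeneous, nearly orthogonal rows]\label{lem:rows}
With high probability, for all $P,Q\in\{W^*,\bar X,M_\mu\}$ and all $i,j$, we have $\|p_i\|_2\le C$ and
\[
p_i^\top q_j=\mathbf 1_{i=j}\langle P,Q\rangle_k+O(d^{-1/3}).
\]
\end{lemma}

\begin{proof}
First replace $W^*$ by $\Pi_\psi(t\bar X)$ for a fixed $t\in[0,1]$. Projection is nonexpansive, so all three matrices are $C/\sqrt d$-Lipschitz functions of a standard Gaussian vector in Frobenius norm. Each $\|p_i\pm q_j\|_2$ is therefore within $d^{-2/5}$ of its mean, except with probability $2e^{-cd^{1/5}}$. These means are bounded.

By (N1), the joint law of the three matrices is invariant under a common signed row permutation. For $i=j$, each mean is thus independent of $i$. For $i\ne j$, it does not depend on the sign $\pm$. Polarization and a union bound prove the claim for this $t$.

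Take a further union bound over a grid of mesh $1/(dk)$. Since $t\mapsto\Pi_\psi(t\bar X)$ is Lipschitz with constant $\|\bar X\|_{\rm F}=O(\sqrt k)$, the claim extends to all $t$, including $t=\sigma$.
\end{proof}

\begin{lemma}[Attaining the reduced value]\label{lem:witness}
We have $\gamma_\psi\ge J^*-o_\Prob(1)$.
\end{lemma}

\begin{proof}
Fix a small $\eps>0$. Gaussian residuals are independent of the sample mean, so on an enlarged probability space
\[
x_{i,s}=\bar x_i+g_{i,s}-\bar g_i,\qquad g_{i,s}=\sqrt{1-\eps^2}\,g'_{i,s}+\eps g''_{i,s}.
\]
Here all $g'_{i,s},g''_{i,s}$ are independent $\cN(0,I_d/L)$ vectors, independent of $(\bar X,M_\mu)$, and bars denote class averages. Gaussian tails give a constant $C_1$, independent of $\eps$, such that with high probability
\[
|w_j^{*\top}g'_{i,s}|,\quad |w_j^{*\top}g''_{i,s}|,\quad \sqrt n\,|w_j^{*\top}\bar g_i|\quad\text{are all at most }C_1 .
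\]

Let $D_i$ be the set of $s$ for which $w_i^{*\top}g'_{i,s}<-\eps$ or $\max_jw_j^{*\top}g'_{i,s}>\sigma+\eps$. By Lemma~\ref{lem:rows}, $W^*$ has margin at least $J^*-C\eps$ on the examples outside these sets. On the examples inside them it has margin at least $J^*-2C_1-C\eps$. The constant $C$ does not depend on $\eps$.

The rows of $W^*$ have length $\sigma+o(1)$ and at most one. Given $\bar X$, the events $\{s\in D_i\}$ are therefore independent with probability at most $k^{-\eps^2}+k^{-\eps}$. Since $n\asymp d/L$, Hoeffding's inequality gives $\max_i|D_i|\le nd^{-c}$, with $c=c(\eps)$.

We repair these examples with the unused noise. Define
\[
\xi_j:=\sum_{s\in D_j}g''_{j,s},\qquad r_j:=\frac{2C_1L}{\eps d}\,\xi_j ,
\]
and condition on everything except $g''$. The matrix $R$ has independent centered Gaussian entries of variance at most $C_\eps d^{-1-c}$. Adding independent centered noise can only increase an expected norm, so (N3) gives $\psi(R)=o_\Prob(1)$.

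Write $x_{i,s}=x'_{i,s}+\eps(g''_{i,s}-\bar g''_i)$, where $x'_{i,s}$ is fixed and has length $O(\sqrt{d/L})$. Apply a Gaussian tail bound to $\xi_j^\top x'_{i,s}$. The other part of $\xi_j^\top x_{i,s}$ is a sum of $d$ independent products of jointly Gaussian variables, to which Bernstein's inequality applies. Simultaneously for all indices,
\[
\xi_j^\top x_{i,s}=\frac{\eps d}{L}\,\mathbf 1_{j=i}\Bigl(\mathbf 1_{s\in D_i}-\frac{|D_i|}n\Bigr)+O\Bigl(\sqrt{|D_j|d/L}\Bigr).
\]
Thus $r_j^\top x_{i,s}=2C_1\mathbf 1\{j=i,\ s\in D_i\}+o(1)$. The matrix $W^*+R$ has norm at most $1+o(1)$ and margin at least $J^*-C\eps-o(1)$. Let $\eps\downarrow0$.
\end{proof}

\begin{lemma}[Uniform upper bound on the margin]\label{lem:upper}
With high probability, every $W$ with $\|W\|_\row\le1$ satisfies
\[
\mar(W)\le\langle W,\bar X\rangle_k-\omega(W)+o(1).
\]
\end{lemma}

\begin{proof}
Partition $[k]$ deterministically into $T:=\lceil L^2\rceil$ nonempty blocks of size at most $2k/T$. The sub-Gaussian maximal inequality, applied to the block maxima, gives
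\begin{equation}\label{eq:block}
\omega(W)\le\max_{I}\omega_I(W)+\sqrt{2\log T/L}.
\end{equation}
For a block $I$, put
\[
F_I(W):=\frac1N\sum_{i\notin I}\sum_s\max_{j\in I}w_j^\top x_{i,s}.
\]
For fixed $W$, Jensen's inequality in $\mu_i$ gives $\E F_I(W)\ge(1-2/T)\,\omega_I(W)$. As a function of the underlying standard Gaussians, $F_I(W)$ has Lipschitz constant at most $C/\sqrt{kd}+1/\sqrt{NL}\le C/\sqrt{kd}$. It therefore falls more than $L^{-1/4}$ below its mean with probability at most $e^{-ckd/\sqrt L}$.

Both $F_I$ and $\omega_I$ depend only on the rows in $I$. Those rows have a $1/d$-net in row norm of size $(3d)^{d|I|}=e^{O(kd/L)}$, so we may take a union bound over all blocks and net points. Since $\max\|x_{i,s}\|_2=O(\sqrt d)$, we obtain $F_I(W)\ge\omega_I(W)-o(1)$ for every $I$ and $W$.

Bound the minimum margin by the average margin. For a class $i\in I$, the average of $\max_{j\ne i}w_j^\top x_{i,s}$ is at least $-\|\bar x_i\|_2\ge-C$. Hence $\mar(W)\le\langle W,\bar X\rangle_k-F_I(W)+C/T$ for every block. Now use \eqref{eq:block}.
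\end{proof}

\subsection{Proof of the Projection Principle}

\begin{proof}[Proof of Theorem~\ref{thm:proj}]
By Lemma~\ref{lem:rows}, the rows $u_i$ of $U$ have length $1+o(1)$ and are incoherent after normalization. For $\psi(W)\le1$, put $h:=\langle W,U\rangle_k$. Lemma~\ref{lem:upper}, \eqref{eq:kkt} and Lemma~\ref{lem:minor}, in that order, give
\[
\mar(W)\le\langle W,\bar X\rangle_k-\omega(W)+o(1)\le J^*+h-\omega(W)+o(1)\le J^*+o(1).
\]
With Lemma~\ref{lem:witness}, this proves $\gamma_\psi=J^*+o_\Prob(1)$.

Now let $W$ be a near-maximizer. Every inequality above is then tight up to $o(1)$, so
\begin{equation}\label{eq:tight}
\omega(W)=h+o(1),\qquad \langle W,\bar X\rangle_k-h=J^*+o(1).
\end{equation}

\emph{Step 1: the components along $U$ are nearly equal.}
For fixed $\eps>0$, fewer than $\eps k$ indices can have $w_i^\top u_i>h+\eps$. Otherwise Lemma~\ref{lem:minor}, applied to those indices, would contradict \eqref{eq:tight}. The numbers $w_i^\top u_i$ are bounded and have mean $h$. It follows that
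\begin{equation}\label{eq:equal}
\frac1k\sum_i|w_i^\top u_i-h|=o(1).
\end{equation}

\emph{Step 2: transverse components vanish.}
Let $|I|\ge\eps k$, and let $(r_j)_{j\in I}$ have bounded length. Suppose $r_j^\top u_l=O(d^{-1/3})$ for all $j,l\in I$, and $r_j^\top r_l=O(d^{-1/3})$ for distinct $j,l\in I$. For small fixed $\eta>0$, the vectors $u_j+\eta r_j$ have length $1+O(\eta^2)+o(1)$ and are incoherent after normalization. Lemma~\ref{lem:minor} and \eqref{eq:equal} give
\[
\omega(W)\ge h+\frac{\eta}{|I|}\sum_{j\in I}w_j^\top r_j-C\eta^2-o(1).
\]
Compare with \eqref{eq:tight}, divide by $\eta$, and let $\eta\downarrow0$ after $d\to\infty$. We obtain
\begin{equation}\label{eq:transverse}
\frac1{|I|}\sum_{j\in I}w_j^\top r_j\le o(1).
\end{equation}

For $P\in\{\bar X,M_\mu\}$, take $I=[k]$ and $r_i=\pm(p_i-\langle U,P\rangle_ku_i)$, with signs chosen so that $w_i^\top r_i\ge0$. Lemma~\ref{lem:rows} verifies the hypotheses. Together with \eqref{eq:equal}, this yields
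\begin{equation}\label{eq:signal}
\frac1k\sum_i\bigl|w_i^\top p_i-h\langle U,P\rangle_k\bigr|=o(1).
\end{equation}
For $P=\bar X$, \eqref{eq:tight} now reads $h(\langle U,\bar X\rangle_k-1)=J^*+o(1)$. The bracket equals $J^*/\sigma\ge c_0$, so $h=\sigma+o(1)$.

\emph{Step 3: wrong rows do not respond to a typical class mean.}
Suppose that $\eps k$ classes $i$ each have some $j(i)\ne i$ with $|w_{j(i)}^\top\mu_i|>\eps$. By \eqref{eq:bessel}, the graph with edges $\{i,j(i)\}$ has bounded degree. It therefore contains a matching with at least $c_\eps k$ edges. Let $I$ contain the endpoint $j(i)$ of each matched edge, and put $r_{j(i)}=\pm\mu_i$ with $w_{j(i)}^\top r_{j(i)}>\eps$. All endpoints are distinct, so Lemma~\ref{lem:rows} verifies the hypotheses of Step~2. This contradicts \eqref{eq:transverse}.

Thus $\max_{j\ne Y}|w_j^\top\mu_Y|=o_\Prob(1)$. By \eqref{eq:signal}, $w_Y^\top\mu_Y=\langle W^*,M_\mu\rangle_k+o_\Prob(1)$. Finally, $w_Y^\top z=o_\Prob(1)$, whereas $\max_jw_j^\top z=\omega(W)+o_\Prob(1)=\sigma+o_\Prob(1)$. Since $\sigma\ge c$, excluding $j=Y$ does not change this estimate. Both score formulas follow, and all the estimates were uniform in $W$.
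\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:aniso}]
Replace each input $x$ by $\Sigma^{-1/2}x$ and each classifier $W$ by $W'=W\Sigma^{1/2}$. Scores are unchanged, the noise is isotropic, and $\Sigma^{-1/2}\Gamma\Sigma^{-1/2}$ is bounded. The norm $\psi'(W'):=\|\Sigma\|_\op^{1/2}\psi(W'\Sigma^{-1/2})$ satisfies (N1) and (N2). It satisfies (N3) because Jensen's inequality gives $\E\psi(\mathbf G\Sigma^{-1/2})\le\|\Sigma^{-1}\|_\op^{1/2}\E\psi(\mathbf G)$. Apply the result just proved to $\psi'$ and undo the scaling.
\end{proof}

\subsection{Proof of the Sample-Size Thresholds}\label{app:thresholds}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The condition in (i) is equivalent to $\lambda<\rho$, so Lemma~\ref{lem:fail}(i) applies.

For (ii), we have $\rho>1$. Put $\theta:=\sqrt{\min(k,d)/k}$ for the spectral norm and $\theta:=1$ otherwise. Let $\widehat\Lambda$ be uniform over the row lengths of $\bar X/\rho$, the $\min(k,d)$ singular values of $\theta\bar X/\rho$, or the absolute entries of $\sqrt d\,\bar X/\rho$, according to the geometry. By the law of large numbers and the Marchenko--Pastur theorem, its law and second moment converge in probability to those of $\Lambda:=\Lambda_g$.

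The functions $c\mapsto\E[\min(\Lambda,c)^2]$ and $c\mapsto\E[\Lambda\min(\Lambda,c)]$ are continuous and increase strictly from zero until they reach one. Let $c_\rho$ solve $\E[\min(\Lambda,c_\rho)^2]=\rho^{-2}$. With high probability the same equation for $\widehat\Lambda$ has a solution $\hat c=c_\rho+o_\Prob(1)$.

Set $t:=\theta/(\rho\hat c)$ and $W:=\Pi_{\psi_g}(t\bar X)$. In each geometry, the projection truncates the corresponding magnitudes and keeps the directions. Averaging over $\widehat\Lambda$ gives
\[
|W|^2=t^2\rho^2\,\E[\min(\widehat\Lambda,\hat c)^2]=t^2,\qquad
\langle W,\bar X\rangle_k=t\rho^2\,\E[\widehat\Lambda\min(\widehat\Lambda,\hat c)].
\]
The first identity shows that $W$ satisfies the optimality condition for \eqref{eq:reduced}. Hence $W=W^*$ and
\begin{equation}\label{eq:margin}
J^*=\theta\rho\,\E(\Lambda-c_\rho)_++o_\Prob(1),
\end{equation}
whose limit is positive. Theorem~\ref{thm:proj} applies, and the data are separable with high probability.

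The matrix $M_\mu-(\lambda/\rho^2)\bar X$ is independent of $\bar X$ and has independent centered entries of variance at most $\lambda/d$. Therefore
\[
\frac{\langle W^*,M_\mu\rangle_k}{|W^*|}=\lambda\,\E[\Lambda\min(\Lambda,c_\rho)]+o_\Prob(1).
\]
By Fact~\ref{fact} and Theorem~\ref{thm:proj}, the method learns if this limit exceeds one and fails if it is below one. The limit exceeds one exactly when $c_\rho>c_g$, that is, when $\rho^{-2}>\E[\min(\Lambda,c_g)^2]$. Since $\E[\min(\Lambda,c_g)^2]<\E[\Lambda\min(\Lambda,c_g)]=1/\lambda$, the number $\delta_g$ in \eqref{eq:threshold} is finite and positive, and the condition is $\delta>\delta_g$. The reverse strict inequalities correspond in the same way.

For (iii), Cauchy--Schwarz gives $\E[\min(\Lambda,c_g)^2]\ge\lambda^{-2}$. Equality holds exactly when $\min(\Lambda,c_g)$ is proportional to $\Lambda$. This is true for $\Lambda_\row$ and false for the two continuous laws. As $\lambda\to\infty$, we have $c_g\sim1/(\lambda\E\Lambda)$ and $\E[\min(\Lambda,c_g)^2]\sim c_g^2$. Thus $\delta_g\sim(\lambda\E\Lambda)^{-2}$.
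\end{proof}

\section{Proofs for Random-Reshuffling Adam}\label{app:C}

\subsection{Averaging over an Infinite Horizon}

In this subsection the dataset is fixed and has no zero feature entry. Asymptotic notation refers to training time, with constants that may depend on the data and hyperparameters. Index the examples as $(x_a,y_a)_{a\in[N]}$, and let $X\in\R^{N\times d}$ have rows $x_a^\top$. Let $p_{a,i}$ be the softmax probabilities at $W$. Define
\[
P:=\sum_a(1-p_{a,y_a}),\qquad v_i[a]:=\frac{\mathbf 1_{y_a=i}-p_{a,i}}{P},\qquad
S_{ij}:=\sum_av_i[a]X_{aj},\qquad Q_{ij}:=\sum_av_i[a]^2X_{aj}^2 .
\]
Then $S=-N\nabla\cL/P$ is a convex combination of the matrices $(e_{y_a}-e_j)x_a^\top$ with $j\ne y_a$. The vector $v_i$ is positive on class $i$, and
\begin{equation}\label{eq:mass}
\sum_i\|v_i\|_1=2,\qquad \sum_i\sum_{a:y_a=i}v_i[a]=1 .
\end{equation}

For $y\in\R^N$ and a uniform $b$-subset $B$, write $A_By:=b^{-1}\sum_{a\in B}y[a]$. Expanding the square gives
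\[
\|y\|_\circ^2:=\E(A_By)^2=\frac{(b-1)(\mathbf 1^\top y)^2+(N-b)\|y\|_2^2}{bN(N-1)},
\]
so $\|\cdot\|_\circ$ is a norm when $m\ge2$. The negative mean batch gradient, divided entrywise by its root mean square, is
\[
\Psi(W):=S\oslash\bigl(\alpha_1S^{\odot2}+\alpha_2Q\bigr)^{\odot1/2},\qquad
\alpha_1:=\frac{N(b-1)}{b(N-1)}\le1,\quad \alpha_2:=\frac{m(N-b)}{N-1}\le m .
\]
Up to sign, this is the proxy direction of \citet{ksy}. Its entries lie in $[-1,1]$. Put $\tau_T:=\sum_{t<T}\eta_t$.

\begin{lemma}[Averaging]\label{lem:avg}
Let $\eps_\beta:=Cm^2\sqrt{1-\beta_2}$ for a sufficiently large universal $C$. For every bounded Lipschitz map $H:\R^{k\times d}\to\R^{k\times d}$, RR-Adam almost surely satisfies
\[
\Bigl|\sum_{t<T}\eta_t\langle H(W_t),\Delta_t+\Psi(W_t)\rangle\Bigr|\le\eps_\beta\sum_{t<T}\eta_t\|H(W_t)\|_\su+o(\tau_T).
\]
\end{lemma}

\begin{proof}
It suffices to treat one matrix entry, whose index we suppress. Cauchy--Schwarz gives
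\[
\Delta_t^2\le\frac{(1-\beta_1)^2}{(1-\beta_2)(1-\beta_1^2/\beta_2)}\le\frac1{1-\beta_2},
\]
so $W_{t+1}-W_t=O(\eta_t)$.

Let $\mathsf g(W)\in\R^N$ list this entry of the $N$ sample gradients. Each component has a fixed sign, and the logarithm of its absolute value is Lipschitz in $W$. Hence $\log\|\mathsf g\|_\circ$ and $y:=\mathsf g/\|\mathsf g\|_\circ$ are Lipschitz, and $\E_BA_By(W)=-\Psi(W)$. Set $\tilde M_t:=M_{t+1}/\|\mathsf g(W_t)\|_\circ$ and $\tilde V_t:=V_{t+1}/\|\mathsf g(W_t)\|_\circ^2$.

Since $\eta_t\to0$, the ratio $\|\mathsf g(W_{t-j})\|_\circ/\|\mathsf g(W_t)\|_\circ$ tends to one for fixed $j$ and is $O(\beta_2^{-j/4})$ uniformly in $t$. Dominated convergence gives, uniformly over reshufflings,
\begin{equation}\label{eq:frozen}
\begin{aligned}
\tilde M_t&=(1-\beta_1)\sum_{j\le t}\beta_1^jA_{B_{t-j}}y(W_t)+o(1),\\
\tilde V_t&=(1-\beta_2)\sum_{j\le t}\beta_2^j\bigl(A_{B_{t-j}}y(W_t)\bigr)^2+o(1).
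\end{aligned}
\end{equation}
Also $\Delta_t-\tilde M_t=\Delta_t(1-\tilde V_t^{1/2})$. Separating the cases $\tilde V_t\ge1/4$ and $\tilde V_t<1/4$ gives
\[
|\Delta_t-\tilde M_t|\le\mathcal R_t:=2|\tilde M_t|\,|\tilde V_t-1|+2(1-\beta_2)^{-1/2}(\tilde V_t-1)^2 .
\]

We next compute moments when $y(W_t)$ in \eqref{eq:frozen} is frozen at a deterministic $y$ with $\|y\|_\circ=1$. Let $y'$ be $y$ minus its average. The sum of $y'$ over $B$ has variance at least $\|y'\|_2^2/(2m)$. Expectations of convex functions of this sum are at most their values under sampling with replacement \citep[Theorem~4]{hoeffding}, so its fourth moment is at most $4\|y'\|_2^4/m$. Therefore $\E(A_By)^4\le Cm$.

Different epochs are independent, and each has weight at most $m(1-\beta_2)$ in $\tilde V_t$. Up to $o(1)$, the frozen moments thus satisfy
\[
\E\tilde M_t=\E_BA_By,\qquad \E\tilde M_t^2\le1,\qquad \E(\tilde V_t-1)^2\le Cm^2(1-\beta_2),\qquad \E\mathcal R_t\le\eps_\beta .
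\]

It remains to replace time averages by frozen means. Let $h_t$ be either $H(W_t)(\tilde M_t+\Psi(W_t))$ or $|H(W_t)|\mathcal R_t$. Truncate the sums in \eqref{eq:frozen} at lag $K$, and replace $W_t$ by $W_{t-K-m}$. This changes $h_t$ by $O(\beta_2^K)+o(1)$. The batches $B_{t-K},\dots,B_t$ are independent of the history $B_0,\dots,B_{t-K-m}$. The conditional mean of the modified term, given that history, is therefore its frozen mean up to the same error.

Along each residue class of $t$ modulo $K+m$, the conditionally centered terms are bounded martingale differences. Since $\sum_t\eta_t^2/\tau_{t+1}^2<\infty$, martingale convergence and Kronecker's lemma show that their $\eta_t$-weighted sums are $o(\tau_T)$ almost surely. Letting $K\to\infty$ proves the lemma.
\end{proof}

\begin{lemma}[Position and margin of the iterates]\label{lem:traj}
Almost surely,
\begin{equation}\label{eq:position}
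\limsup_{T\to\infty}\frac1{\tau_T}\Bigl\|W_T-\sum_{t<T}\eta_t\Psi(W_t)\Bigr\|_{\max}\le\eps_\beta .
\end{equation}
If $\langle S,\Psi\rangle-\eps_\beta\|S\|_\su\ge\gamma>0$ at every $W$, then $\liminf_T\mar(W_T)/\tau_T\ge\gamma$ almost surely.
\end{lemma}

\begin{proof}
For \eqref{eq:position}, let $H$ range over the constant coordinate matrices. For the second claim we use the smoothed margin $F:=-\log(e^{N\cL}-1)$, as in \citet{lyu}. It satisfies $F\le\mar$, and
\[
\nabla F=\frac{P}{1-e^{-N\cL}}\,S,\qquad
\nabla^2F=e^{-N\cL}\,\nabla F\otimes\nabla F-\frac{N\nabla^2\cL}{1-e^{-N\cL}} .
\]
Since $e^{-N\cL}=\prod_ap_{a,y_a}$, the factor multiplying $S$ lies in $[1,N]$. Also $\nabla^2\cL=O(P)$. Thus $H=\nabla F$ is bounded and Lipschitz. Taylor's formula and Lemma~\ref{lem:avg} give
\[
F(W_T)=-\sum_{t<T}\eta_t\langle\nabla F(W_t),\Delta_t\rangle+o(\tau_T)\ge\gamma\tau_T-o(\tau_T).\qedhere
\]
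\end{proof}

\subsection{Failure above the Optimal Threshold}

\begin{proof}[Proof of Theorem~\ref{thm:rr}]
We will choose $\delta_m\le2\delta_\row$. By Theorem~\ref{thm:main}(i), it suffices to consider $\delta\in[\delta_\row,2\delta_\row]$. Constants below may depend on $\lambda$ and $m$ and are uniform on this interval.

\emph{Margin growth.}
By \eqref{eq:margin}, $\gamma_{\psi_{\max}}\ge c$. Pairing $S$ with a maximum-margin matrix gives $\|S\|_\su\ge c\sqrt d$ at every $W$.

The columns of $X$ are independent centered Gaussian vectors. Their covariance is at least $I_N/L$ and has diagonal at most $2/L$. Symmetrization and contraction give
\[
\E\sup_{\|v\|_1\le1}\bigl|\|X^\top v\|_1-\E\|X^\top v\|_1\bigr|\le C\sqrt{d\log N/L}\le C\sqrt d .
\]
The supremum has Gaussian Lipschitz constant at most $\sqrt{2d/L}$, so it is at most $C\sqrt d$ with high probability. Consequently,
\[
\|X^\top v\|_1\ge cdL^{-1/2}\|v\|_2-C\sqrt d\,\|v\|_1\qquad\text{for all }v\in\R^N .
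\]
Use this bound, \eqref{eq:mass}, and $\max_a\|x_a\|_2\le2\sqrt{d/L}$ to obtain
\[
\sum_{i,j}Q_{ij}^{1/2}\le2dL^{-1/2}\sum_i\|v_i\|_2\le C\bigl(\|S\|_\su+\sqrt d\bigr)\le C\|S\|_\su .
\]
By Cauchy--Schwarz,
\[
\langle S,\Psi\rangle\ge\frac{\|S\|_\su^2}{\|S\|_\su+\sqrt m\sum_{i,j}Q_{ij}^{1/2}}\ge c_1\|S\|_\su
\]
for a constant $c_1\in(0,1)$. Choose $\beta_*$ so that $\eps_\beta\le c_1/2$. By Lemma~\ref{lem:traj}, for all large $T$ the matrix $W_T/(\sqrt d\,\tau_T)$ has margin at least $c$ and entries of size at most $3/\sqrt d$.

\emph{Loss of accuracy.}
Subtract the average row from this matrix and call the result $W$. Predictions are unchanged, and $\|W\|_{\max}\le6/\sqrt d$. Averaging the margin constraints of class $i$ over its examples and competitors gives
\[
h_i:=w_i^\top\bar x_i/\rho\ge h_0
\]
for a constant $h_0>0$. Put $K:=12/h_0$ and $\nu:=\E(|G|-K)_+>0$. Let $f_i$ be $\bar x_i/\rho$ with its entries clipped at $\pm K/\sqrt d$. These vectors are independent and have independent symmetric entries, so the family $u_i:=f_i/\|f_i\|_2$ is incoherent with high probability. Since $\E(G^2-K^2)_+\ge2K\nu$, concentration gives
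\[
\|f_i\|_2\le1-K\nu+o(1),\qquad w_i^\top f_i\ge h_i-6\nu-o(1)\ge(1-K\nu/2)h_i-o(1).
\]
Hence $w_i^\top u_i\ge(1+K\nu/2)h_i-o(1)$, whereas $w_i^\top\hat\mu_i=(\lambda/\rho)h_i$.

The ratio $\lambda/\rho$ is continuous and increasing in $\delta$, and equals one at $\delta_\row$. Choose $\delta_m\in(\delta_\row,2\delta_\row]$ so that it is at most $1+K\nu/4$ at $\delta_m$. Lemma~\ref{lem:fail}(ii) now shows that RR-Adam fails for $\delta<\delta_m$.
\end{proof}

\subsection{The Exact Batch-Size Law}

Put $\kappa:=m-1$, $c_m:=\E[G\phi_m(G)]$, $\sigma_m^2:=\E[\phi_m(G)^2]$, and
\[
\Phi(y):=\frac{\mathbf 1^\top y}{\sqrt{(\mathbf 1^\top y)^2+\kappa\|y\|_2^2}},\qquad y\in\R^N .
\]
Since $\Phi(y)$ is the first coordinate of the unit vector in direction $(\mathbf 1^\top y,\sqrt\kappa\,y)$,
\begin{equation}\label{eq:cont}
|\Phi(y)-\Phi(y')|\le2\min\left\{1,\frac{|\mathbf 1^\top(y-y')|+\sqrt\kappa\,\|y-y'\|_2}{|\mathbf 1^\top y|}\right\}.
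\end{equation}
The weights $v_i$ can vary irregularly along the trajectory. The next lemma shows that, at a given total weight on a class, uniform weights minimize progress. They also maximize the alignment of the update with the class mean. Both extreme values are given by $c_m$, and this equality determines the trajectory.

\begin{lemma}[Uniform weights are extremal]\label{lem:extremal}
Let $g\sim\cN(0,I_N)$, and let $u$ be the unit vector proportional to the indicator of $n$ coordinates. Let $v$ be a unit vector that is nonnegative on those coordinates, and put $r:=u^\top v$. Uniformly in $v$ and $N$, as $n\to\infty$:
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item $\E[v^\top g\,\Phi(v\odot g)]\ge\max\{c_mr-o(1),\ 2/(\pi\sqrt m)\}$;
\item $\E[u^\top g\,\Phi(v\odot g)]\le c_m+o(1)$. If $r\le1-\eps$, the bound improves to $c_m-c(\eps)+o(1)$ with $c(\eps)>0$.
\end{enumerate}
\end{lemma}

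\begin{proof}
For $t\ge0$, define
\[
D_a:=1+\kappa t^2v_a^2,\qquad A:=\sum_a\frac{v_a^2}{D_a},\qquad
\xi:=\Bigl(\frac1\kappa\sum_a\log D_a\Bigr)^{1/2},\qquad \xi_0:=t\sqrt A .
\]
The inequality $\log(1+y)\ge y/(1+y)$ gives $\xi\ge\xi_0$.

Apply $y^{-1/2}=\sqrt{2/\pi}\int_0^\infty e^{-t^2y/2}dt$ to the quadratic form in the denominator of $\Phi(v\odot g)$. The resulting Gaussian integral has precision matrix $\operatorname{diag}(D_a)+t^2vv^\top$. Its determinant is $(1+\xi_0^2)e^{\kappa\xi^2}$, and its inverse sends $v$ to $(v_a/D_a)_a/(1+\xi_0^2)$. Therefore
\begin{equation}\label{eq:integral}
\E[g_a\Phi(v\odot g)]=\sqrt{\frac2\pi}\int_0^\infty\frac{v_a}{D_a}\,(1+\xi_0^2)^{-3/2}e^{-\kappa\xi^2/2}\,dt .
\end{equation}
The same calculation in one dimension gives $c_m=\int_0^\infty\chi$, where $\chi(y):=\sqrt{2/\pi}\,(1+y^2)^{-3/2}e^{-\kappa y^2/2}$ is decreasing.

(a) Cauchy--Schwarz bounds the expectation below by $(\E|v^\top g|)^2/\sqrt{1+\kappa}=2/(\pi\sqrt m)$. For the other bound, $\xi\xi'=tA$ implies $A\ge\sqrt A\,\xi'$. By \eqref{eq:integral}, the expectation is at least $\int_0^\infty\sqrt A\,\chi(\xi)\,\xi'\,dt$. Another application of Cauchy--Schwarz gives
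\[
r^2\le A\sum_au_a^2D_a\le A(1+\kappa t^2/n).
\]
Thus $\sqrt A\ge(1-o(1))r$ for $t\le n^{1/4}$, and $\xi(n^{1/4})\ge n^{1/4}r/2$ for large $n$. The integral is at least
\[
(1-o(1))\,r\int_0^{n^{1/4}r/2}\chi=c_mr-o(1),
\]
uniformly in $r\in[0,1]$.

(b) If $r=0$, the expectation is zero, so assume $r>0$. Define the increasing function
\[
y(t):=\frac1{\sqrt{n\kappa}}\sum_{a:u_a>0}\arctan(\sqrt\kappa\,tv_a),\qquad y'(t)=\sum_a\frac{u_av_a}{D_a}\le r .
\]
By \eqref{eq:integral}, the expectation is at most $\int_0^\infty\chi(\xi_0)\,y'\,dt$.

We bound $\xi_0$ below in two ways. The numbers $s_a:=\sin\arctan(\sqrt\kappa\,tv_a)$ satisfy $\sum_as_a^2=\kappa\xi_0^2$. Since $\arcsin s\le s+s^2$ on $[0,1]$, we get $y\le\xi_0+\sqrt{\kappa/n}\,\xi_0^2$. Write this as $\xi_0\ge h_n(y)$, where $h_n(y)\uparrow y$ as $n\to\infty$. Next, $A\ge1/(1+\kappa t^2)$ and $t\ge y/r$ give $\xi_0\ge y/\sqrt{r^2+\kappa y^2}$. The expectation is therefore at most
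\[
\int_0^\infty\chi\Bigl(\max\Bigl\{h_n(y),\frac{y}{\sqrt{r^2+\kappa y^2}}\Bigr\}\Bigr)\,dy .
\]
Keeping only $h_n$ and using dominated convergence gives $c_m+o(1)$. If $r\le1-\eps$, replace $r$ by $1-\eps$. The second argument of the maximum then exceeds $y$ on an interval next to zero, so the limit is strictly below $c_m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:batch}]
Here $\delta\to0$, $\lambda\delta\to0$ and $\lambda/\rho\to\sqrt\zeta$. Lemma~\ref{lem:fail}(i) gives the impossibility statement. We treat RR-Adam first and row normalization at the end.

\emph{Step 1: a uniform law of large numbers.}
The columns $\tilde x_1,\dots,\tilde x_d$ of $\sqrt L\,X$ are independent. Each is a standard Gaussian vector plus an independent centered Gaussian vector whose covariance has operator norm $\lambda\delta=o(1)$. Let $u_i\in\R^N$ be the normalized indicator of class $i$. Define vectors in $\R^d$ by
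\[
q(v):=d^{-1/2}\bigl(v^\top\tilde x_j\bigr)_j,\qquad f(v):=d^{-1/2}\bigl(\Phi(v\odot\tilde x_j)\bigr)_j,
\]
\[
q_i:=q(u_i)=\sqrt\delta\,\bar x_i,\qquad f_i:=d^{-1/2}\phi_m(\sqrt d\,q_i).
\]
Since $N=o(d)$, with high probability $\|q(v)\|_2\le2\|v\|_2$ for all $v$. We claim that, uniformly over unit vectors $v,w$ and classes $i$,
\begin{equation}\label{eq:ulln}
\begin{aligned}
q(w)^\top f(v)&=\E[w^\top g\,\Phi(v\odot g)]+o(1),\\
\|f(v)-f_i\|_2&=\|\Phi(v\odot g)-\phi_m(u_i^\top g)\|_{L^2}+o(1).
\end{aligned}
\end{equation}
For fixed $\eta>0$, the unit sphere has an $\eta$-net of size $e^{o(d)}$. Bernstein's inequality gives concentration at all net points. In the expectations, \eqref{eq:cont} lets us replace $\tilde x_j$ by $g$, because $v^\top g$ is standard normal.

By Hoeffding's inequality, at every net point at most $2\sqrt\eta\,d$ columns have $|v^\top\tilde x_j|\le\sqrt\eta$. On the other columns use \eqref{eq:cont}, together with $d^{-1}\sum_j\|(v-v')\odot\tilde x_j\|_2^2\le4\|v-v'\|_2^2$. This gives $\|f(v)-f(v')\|_2^2\le C\sqrt\eta$ whenever $\|v-v'\|_2\le\eta$. The same bound holds for the squared $L^2$ distance between $\Phi(v\odot g)$ and $\Phi(v'\odot g)$. Letting $\eta\downarrow0$ proves \eqref{eq:ulln}.

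Write $\hat v_i:=v_i/\|v_i\|_2$. Since $\alpha_1\to1$ and $\alpha_2\to\kappa$, row $i$ of $\Psi(W)/\sqrt d$ is within $o(1)$ of $f(\hat v_i)$, uniformly in $W$.

\emph{Step 2: the margin grows at the extremal rate.}
Row $i$ of $S$ is $\sqrt{d/L}\,\|v_i\|_2\,q(\hat v_i)$, and $\eps_\beta=o(1)$. Apply \eqref{eq:ulln} and Lemma~\ref{lem:extremal}(a), whose constant lower bound turns additive errors into relative ones. At every $W$,
\[
\langle S,\Psi\rangle-\eps_\beta\|S\|_\su\ge(c_m-o(1))\frac d{\sqrt L}\sum_iu_i^\top v_i=(c_m-o(1))\sqrt{d/\delta},
\]
where the last step uses \eqref{eq:mass}.

Let $W:=W_T/(\sqrt d\,\tau_T)$ for any sufficiently large $T$, and let $\bar w$ be its average row. Lemma~\ref{lem:traj} gives $\mar(W)\ge(c_m-o(1))/\sqrt\delta$. Averaging the constraints of class $i$ yields
\begin{equation}\label{eq:align}
(w_i-\bar w)^\top q_i\ge c_m-o(1)\qquad\text{for every }i .
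\end{equation}

\emph{Step 3: this rate forces the limiting rows.}
By \eqref{eq:cont} and the law of large numbers for $\|u_i\odot g\|_2^2$, the second quantity in \eqref{eq:ulln} tends to zero as $u_i^\top v\to1$ and $n\to\infty$. When $u_i^\top v$ is bounded away from one, Lemma~\ref{lem:extremal}(b) gives a fixed loss in $q_i^\top f(v)$. Hence, for every $\eps>0$ there is $C_\eps$ such that
\begin{equation}\label{eq:stab}
\|w-f_i\|_2\le\eps+C_\eps(c_m-q_i^\top w)+o(1)
\end{equation}
whenever $w$ is row $i$ of $\Psi/\sqrt d$, evaluated at any classifier. The set of $w$ satisfying \eqref{eq:stab} is convex. By \eqref{eq:position}, the inequality also holds for $w=w_i$, and $\|w_i\|_2\le1+o(1)$.

The averages of the $q_i$ and of the $f_i$ have length $o(1)$. Averaging \eqref{eq:align} and \eqref{eq:stab} over $i$ gives $k^{-1}\sum_i\|w_i-f_i\|_2=o(1)$, and so $\|\bar w\|_2=o(1)$. Returning to these two inequalities for each $i$ proves
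\[
\max_i\|w_i-f_i\|_2=o(1).
\]

\emph{Step 4: accuracy.}
By concentration, $f_j^\top q_i=c_m\mathbf 1_{i=j}+o(1)$, $\|f_i\|_2=\sigma_m+o(1)$, and the normalized $f_i$ are incoherent. Also $\hat\mu_i=(\sqrt\zeta+o(1))q_i$. The true score is thus $\sqrt\zeta\,c_m+o_\Prob(1)$, and the best wrong score is at most $\|W\|_\row+o_\Prob(1)=\sigma_m+o_\Prob(1)$. RR-Adam therefore learns if $\sqrt\zeta\,c_m>\sigma_m$. If $\sqrt\zeta\,c_m<\sigma_m$, it fails by Lemma~\ref{lem:fail}(ii), applied to the normalized $f_i$. Since $\mathsf e_m=c_m^2/\sigma_m^2$, this proves (ii).

\emph{Row normalization.}
Independence of residuals and empirical means gives $\max_{i,j,s}|q_j^\top(x_{i,s}-\bar x_i)|=O(1)$. The matrix with rows $q_i/\|q_i\|_2$ therefore has margin $(1-o(1))/\sqrt\delta$. By Fact~\ref{fact}, the iterates $W_t/\|W_t\|_\row$ eventually satisfy \eqref{eq:align} with $1$ in place of $c_m$. They also satisfy $\|w_i-q_i\|_2^2\le2(1-q_i^\top w_i)+o(1)$. Use this in place of \eqref{eq:stab}, and repeat the end of Step~3 and Step~4 with $f_i=q_i$ and $c_m=\sigma_m=1$. This proves (i).

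Finally, $\sqrt\kappa\,\phi_m(G)=G-G^3/(2\kappa)+O(|G|^5/\kappa^2)$. Its component orthogonal to $G$ in $L^2$ is $-(G^3-3G)/(2\kappa)+O(\kappa^{-2})$. Since $\E(G^3-3G)^2=6$, we obtain $1/\mathsf e_m-1=(3/2+o(1))m^{-2}$.
\end{proof}

\end{document}
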